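# On-Line Permutation Routing in Partitioned Optical Passive Star Networks with Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line permutation routing in a POPS$(d,g)$ network with $n=dg$ processors and $d\le g$. Off-line, two slots suffice on all these networks. On-line, the networks with the most couplers turn out to be the slowest. Every algorithm that succeeds with probability at least $1/2$ needs $\log_{d+1}n-2$ slots, and we give a randomized algorithm that uses $\log_{d+1}n+O(\log\log n)$ slots with high probability. We also give a deterministic algorithm that uses $O(\log_{d+1}n+\log d)$ slots. For $d\le 2^{\sqrt{\log n}}$ it is optimal up to a constant factor, even among randomized algorithms, and at the top of this range it takes $O(\sqrt{\log n})$ slots. Both algorithms route full permutations with messages of one packet and $O(\log n)$ bits. Local computation is free, and tables depending on $d$ and $g$ are precomputed.

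## I. Introduction

A passive optical coupler carries one signal to many processors at once. It does not tell them that the signal is worth receiving. When a processor is attached to many couplers and can attend to only one at a time, finding the right one is part of the routing problem.

The Partitioned Optical Passive Stars network POPS$(d,g)$ [4] has $n=dg$ processors, divided into $g$ groups of size $d$. For every ordered pair of groups, a coupler $c(b,a)$ leads from group $a$ to group $b$. In one *slot*, each processor computes locally, sends one message to any set of couplers leaving its group, and listens to one coupler of its choice entering its group. A coupler delivers a message only if exactly one processor sends to it.

In the *permutation routing problem*, processor $i$ holds a packet for processor $\pi(i)$, where $\pi$ is a permutation of all $n$ processors. Mei and Rizzi [14] solve the off-line version, where everybody knows $\pi$, in $2\lceil d/g\rceil$ slots, and in one slot if $d=1$. In the on-line version, processor $i$ knows only $\pi(i)$. After the work of Datta and Soundaralakshmi [6] and of Rajasekaran and Davila [19], Mei and Rizzi [15] showed that POPS$(g,g)$ routes on-line in $O(\log n)$ deterministic slots and in $O(\log\log n)$ randomized slots.

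The results of [15] are stated for $d=\Omega(g)$. Networks with $d\ll g$ are set aside there as too expensive, with the remark that they are usually handled by reduction to $d=g$. The best bound we know of for them is the $O(\log n)$ that follows from the sorting network simulation in [15]. We ask what the expense buys: *for a fixed number of processors, do more couplers make on-line routing faster?*

An example suggests the opposite. In POPS$(1,n)$ every pair of processors has its own coupler, so all packets can be sent at once without a conflict. However, processor $j$ does not know where to listen. To find out it must invert $\pi$ at $j$, and this takes about $\log n$ slots. The network with $n^2$ couplers is therefore exponentially slower than POPS$(\sqrt n,\sqrt n)$, which has $n$.

We prove three results, each for all $1\le d\le g$.

1. Routing with success probability $1/2$ requires $\log_{d+1}n-2$ slots, even with messages of unbounded length (Theorem II.10).
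2. Any permutation can be routed with high probability in $\log_{d+1}n+O(\log\log n)$ slots (Theorem III.5). So the randomized complexity is $(1+o(1))\log_{d+1}n$ whenever $\log(d+1)=o(\log n/\log\log n)$. At $d=g$ we recover the bound of [15].
3. Any permutation can be routed deterministically in $O(\log_{d+1}n+\log d)$ slots (Theorem II.9). Hence randomization gains at most a constant factor when $d\le2^{\sqrt{\log n}}$. By contrast, [15] proves an exponential gain within a restricted class of algorithms when $d=\Theta(g)$.

The lower bound is short. The case $d=1$ is an owner-write PRAM [8], and we extend the known simulation of such machines by decision trees (see [18]).

The work lies in the upper bounds. A group can listen to $d$ others, which suggests a butterfly of radix $d+1$. At full load, however, each level of the butterfly has conflicts, and the cost of resolving them multiplies the depth. We make this cost additive by keeping almost all packets out of the butterfly. A destination finds its source by walking *forward* along a cycle of a permutation. It stops at a marked node that knows the previous marked node, jumps back, and walks forward again. Only the few backward pointers, and a few leftover packets in the deterministic case, need a long route.

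These shortcuts are Hellman's time–space trade-off for inverting a permutation [10], in the form used by Munro et al. [16]. Dvořák et al. [7] relate inversion to network communication in order to prove conditional lower bounds. We do not know of an earlier use of the shortcuts to speed up routing.

In our algorithms a message holds at most one packet and $O(\log n)$ further bits. We count only slots. Processors may use tables that depend on $d$ and $g$, some of which we obtain by the probabilistic method.

## II. A Deterministic Algorithm

Throughout, $d\le g$ and $n$ is sufficiently large, so $g\ge\sqrt n$ is large too. Logarithms are binary, $L=\lceil\log n\rceil$, and $K=\log_{d+1}n$. Processor $(a,k)$ is number $k\in\{0,\dots,d-1\}$ in group $a$. The $g$ processors with a given $k$ form *column* $k$. To *broadcast* is to send to all outgoing couplers.

### A. Reading and Shortcuts

The tools of this subsection serve both algorithms. A communication pattern is *fixed* if all processors know it.

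**Lemma II.1** ([14], [15]). *A fixed pattern in which each processor sends and receives at most $h$ messages takes $O(h)$ slots. Fixed disjoint sets of at most $B$ processors, holding $O(1)$ records per processor, can all sort their records or compute prefix sums in $O(\log B)$ slots.*

*Proof.* By König's theorem the pattern splits into $h$ partial permutations, each of which takes two slots [14]. A stage of the AKS sorting network [1], or of the usual prefix sum circuit, is a fixed pattern. ∎

**Lemma II.2.** *If $G=O(g)$, then POPS$(d,g)$ simulates POPS$(d,G)$ with constant slowdown, preserving columns.*

*Proof.* Group $a$ plays groups $a,a+g,a+2g,\dots$. For each pair $(i,j)$, spend one slot on the couplers from the groups $a+ig$ to the groups $b+jg$, where $0\le a,b<g$. ∎

**Lemma II.3** (Column read). *Suppose that each processor offers one message and names one processor of its own column. In $O(1)$ slots, each processor can obtain the message offered by the processor it named.*

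*Proof.* By Lemma II.2 we may assume that $d$ divides $g$. For $0\le j<d$, the *proxy* of $(ud+j,k)$ is $(ud+k,j)$. A fixed pattern takes each request to its proxy.

Every processor $(b,k)$ now sends its offer to all groups congruent to $k$ modulo $d$. The only sender on $c(a,b)$ is $(b,a\bmod d)$, so there is no conflict. Each proxy listens to the requested group and returns what it hears. ∎

So a packet that lies in the column of its destination can be fetched, once the destination knows where it is.

Call the processors of a simulated POPS$(d,2g)$ *nodes*. Those in the first $g$ groups are *real* and are identified with the actual processors. The others are *spare*. An *arrangement* puts some of the packets on distinct nodes, each in the column of its destination. If node $v$ holds such a packet, let $\sigma(v)$ be its destination. Otherwise $v$ is *empty*. Since $\sigma$ is injective, the arcs $v\to\sigma(v)$ form disjoint paths and cycles, each inside one column. We identify an arc with its packet.

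Column reads allow pointer doubling. Let $\ell$ be a power of two. In $O(\log\ell)$ slots, every node $v$ computes $\sigma^{2^i}(v)$ for all $2^i\le\ell$, where defined. In the same time it finds the minimum or maximum of any labels on $v,\sigma(v),\dots,\sigma^{\ell-1}(v)$, and the first position where it occurs. Afterwards, each node that knows a node $y$ of its column and a number $t\le\ell$ can find $\sigma^t(y)$ in $O(\log\ell)$ slots: in round $i$, all nodes offer their value of $\sigma^{2^i}$.

Suppose that some nodes are *marked*, and know it. A *segment* is a walk $y,\sigma(y),\dots,\sigma^\beta(y)$ with $1\le\beta\le\ell$, whose ends are marked and whose interior nodes are not.

**Lemma II.4** (Shortcuts). *All packets on segments and on cycles of length at most $\ell$ can be delivered using $O(\log\ell)$ slots and one on-line routing of a partial permutation among the marked nodes.*

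*Proof.* Each marked $y$ looks for the least $\beta\in[1,\ell]$ such that $\sigma^\beta(y)$ is marked, and routes the pair $(y,\beta)$ to that node. By injectivity, these messages have distinct destinations.

Each node $w$ then looks for the least $\alpha\in[0,\ell)$ such that $\sigma^\alpha(w)$ is marked, and reads the pair $(y,\beta)$ received there. If the arc into $w$ lies on a segment, then $\alpha<\beta$ and the predecessor of $w$ is $\sigma^{\beta-\alpha-1}(y)$.

For short cycles, each $w$ finds the node $u$ of smallest name among $w,\dots,\sigma^{\ell-1}(w)$, and its first position $\rho(w)\ge0$. If $w$ is on a cycle of length at most $\ell$, that length is $\rho(\sigma(u))+1$. The predecessor of $w$ is then $\sigma^{\rho(\sigma(u))}(w)$.

Finally, $w$ reads the packets of its at most two candidates and keeps the one addressed to it, if any. ∎

### B. The Upper Bound

Put $D=dL$. Since $K+\log(d+1)\ge2\sqrt{\log n}$, we have $\log D=O(K+\log d)$. Let $C$ be a large absolute constant. If $d<2^{12}$ or $n<D^C$, sorting the packets by destination already takes $O(\log n)=O(K+\log d)$ slots. In Lemmas II.5–II.8 we therefore assume
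$$d\ge2^{12},\qquad n\ge D^C.$$
Spare nodes are not used in this subsection.

We need an arrangement, a set of marks, and a way to route few messages. For the arrangement we sort and deal, as in Columnsort [12], but along the edges of an expander.

**Lemma II.5.** *In $O(\log D)$ slots, the packets can be permuted so that all but $n/D^{22}$ of them are in the column of their destination.*

*Proof.* Let $\lambda=1/(8d^2D^{22})$. Constant-degree regular multigraphs whose nontrivial normalized eigenvalues are bounded away from $1$ in absolute value exist on any number of vertices [2, Ch. 21]. Taking a power gives degree $\Delta=D^{O(1)}$ and eigenvalue bound $\lambda$.

Let $B=d\Delta/\lambda$. For $C$ large, $B\le\lambda n/2$. Form $\lfloor n/B\rfloor$ blocks of $B$ processors and make them the vertices of such a graph, with normalized adjacency matrix $P$. Proceed as follows.

1. Sort each block by destination column.
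2. Send the packet of rank $i$ along edge number $i\bmod\Delta$ of its block. Every block receives $B$ packets.
3. Sort each block again, cut it into $d$ equal parts, and move part $k$ to column $k$.

Column $k$ has room for all the parts sent to it, so the last move extends to a fixed permutation of the processors. The time is $O(\log B)=O(\log D)$.

Let $f_k(u)$ and $f'_k(u)$ be the fractions of block $u$ bound for column $k$ before and after step 2. These packets have consecutive ranks, so each edge out of $u$ carries $f_k(u)B/\Delta\pm1$ of them. Hence $|f'_k(u)-(Pf_k)(u)|\le\Delta/B\le\lambda$.

The mean $\bar f_k$ of $f_k$ is within $2B/n\le\lambda$ of $1/d$. By the eigenvalue bound and Cauchy–Schwarz, the mean of $|Pf_k-\bar f_k|$ is at most $\lambda$. So the mean of $|f'_k-1/d|$ is at most $3\lambda$.

In step 3, each of the $d-1$ boundaries between columns in the sorted block $u$ is within $B\sum_k|f'_k(u)-1/d|$ of the corresponding boundary between parts. A packet in the wrong part lies between two corresponding boundaries. Including the packets outside the blocks, at most $3\lambda d^2n+B\le n/D^{22}$ packets are misplaced. ∎

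Marks must be chosen by looking forward only. We combine window minima with the differing-bit idea of Cole and Vishkin [5].

**Lemma II.6.** *Let $s\ge2$ be a power of two. In $O(\log s)$ slots we can mark at most $2n/s$ nodes so that the following holds. On every path, and on every cycle longer than $8sL$, any $8sL$ consecutive nodes that are followed by $3s+1$ further arcs include a marked node.*

*Proof.* Let $x_i$ be the $L$-bit name at position $i$ of a path or cycle, extended periodically on a cycle. Put $\mu_i=\min(x_i,\dots,x_{i+s})$. Let $\delta_i\in\{1,\dots,L\}$ be the most significant bit in which $\mu_i$ and $\mu_{i+1}$ differ, with $\delta_i=0$ if they are equal.

Position $i$ is *special* if positions $i-s,\dots,i+2s+1$ exist and one of the following holds:

- (a) $x_i<x_j$ whenever $0<|j-i|\le s$;
- (b) $\delta_i>\delta_j$ whenever $0<|j-i|\le s$.

The node at position $i-s$ marks itself if $i$ is special. It can test this by pointer doubling.

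Two special positions of the same kind are more than $s$ apart. There are none on a cycle of length at most $s$, or among the first $s$ positions of a path. So there are at most $2n/s$ marks.

Suppose that the last claim fails. We get an interval $I$ of $8sL$ positions, each of which has the required neighbors and satisfies neither (a) nor (b). Any $2s+2$ consecutive names are distinct.

First, $\mu$ cannot decrease and later increase within $I$. Otherwise $\mu_{i-1}>\mu_i=\dots=\mu_j<\mu_{j+1}$ for some $i\le j$. The common value entered the window as $x_{i+s}$, and the increase occurs exactly when it leaves. Thus $j=i+s$, and $j$ satisfies (a). It follows that $\mu$ is monotone on an interval $J\subseteq I$ of at least $4sL$ positions.

Since $\mu_i\ne\mu_{i+s+1}$, some position within $s$ of the middle of $J$ has $\delta>0$. Also, inside $J$, two equal positive values of $\delta$ have a larger value between them. Indeed, a bit of a monotone sequence cannot change twice while all higher bits stay fixed.

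Now take a position with $\delta>0$. As (b) fails, another position within distance $s$ has a value at least as large. Hence some position within distance $s$ has a strictly larger value. Starting near the middle of $J$, we can repeat this $L$ times without leaving $J$. This gives $\delta>L$, a contradiction. ∎

To route few messages we use a multibutterfly, with the potential argument of Upfal [20] and of Leighton and Maggs [13]; see [3] for routing with switches of large degree. Each switch is a whole group, which we call a *station*. Conflicts allow a station to make its decisions in constant time.

Let $z=\lfloor\sqrt d\rfloor\ge64$. Consider a rooted tree with all leaves at depth $H\ge1$ and at most $z$ children per vertex. Each vertex $w$ owns a set $V_w$ of stations, and a child owns exactly $1/z$ times as many as its parent. These sets are disjoint and have at most $3g$ stations in total. *Tokens* start at distinct stations of the root, and each is addressed to a leaf.

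**Lemma II.7.** *Suppose that, for every non-root $w$, at most $|V_w|/z^6$ tokens are addressed to the subtree of $w$. Then every token reaches a station of its leaf within $T_0=O(K)$ steps of $O(1)$ slots each. A station takes at most one token per step. The starting station of a token learns where and in which step it arrived.*

*Proof.* **Wiring.** Let $w'$ be a child of $w$, and let $M=|V_{w'}|$. Join $V_w$ to $V_{w'}$ by the edges of $z$ independent, uniformly random $z$-to-one maps.

Fix $S\subseteq V_w$ of size $j\le M/z^6$, and expose its $jz$ edges in turn. Each repeats an earlier endpoint with probability at most $jz^2/(zM-j)\le2jz/M$. The probability that some such $S$ of size $j$ has $2j$ repeats is at most
$$\binom{zM}{j}\binom{jz}{2j}\Big(\frac{2jz}{M}\Big)^{2j}\le\Big(\frac{e^3z^5j}{M}\Big)^j\le\Big(\frac{e^3}{z}\Big)^j.$$
The sum over $j\ge1$ is less than one. So we can fix a wiring in which, for every such $S$, at most $4|S|$ edges from $S$ share their endpoint with another edge from $S$.

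**Election.** All groups can simultaneously select their first volunteering processor in two slots, by a version of the usual leftmost-one method (cf. [9]). A volunteer $(a,k)$ sends to groups $a+k,\dots,a+d-1$, taken cyclically. Processor $(a+j,j)$ listens to group $a$ and echoes back what it hears. Volunteer $(a,k)$ listens to group $a+k$. It hears an echo exactly when it is the first volunteer of its group.

**One step.**

1. Every station that holds a token broadcasts it.
2. A non-root station $a\in V_w$ has $z^2\le d$ incoming edges, and one of its processors listens along each. Those that hear a token addressed to the subtree of $w$ repeat it on $c(a,a)$.
3. If a token gets through, and $a$ held none at the start of the step, then $a$ broadcasts that it accepts this token.
4. In the sending station, $z$ processors listen to the $z$ candidates. The station elects one candidate that accepted its token, if there is one, and broadcasts that name. The token moves there, and the other candidates drop it.

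The starting station follows its token by listening to the broadcasts of item 4. Leaf stations put arriving tokens aside, so they count as holding none.

**Analysis.** Let $n_i$ be the number of tokens held at depth $i$, with $n_H=0$. Let $f_i$ of them fail to move in a step. Apply the wiring property to each set of stations whose tokens want the same child. Each of the $z$ edges of a failing token either shares its endpoint with another edge from this set, or is the only such edge into an occupied station. Hence $zf_i\le4n_i+n_{i+1}$.

Put $\omega=\sqrt z\ge8$ and $\Phi=\sum_{i<H}n_i\omega^{H-i}$. After the step, the potential is at most
$$\frac\Phi\omega+\sum_{i<H}f_i\omega^{H-i}\le\Big(\frac2\omega+\frac4{\omega^2}\Big)\Phi\le\frac{\Phi}{\sqrt\omega}.$$
Initially $\Phi=O(g^2)$, because $z^H\le3g$. So $\Phi<1$ after $O(\log n/\log z)=O(K)$ steps. ∎

**Lemma II.8.** *Suppose that at most $m=\lfloor n/D^{10}\rfloor$ processors are active, and know it. Any partial permutation among them can be routed on-line in $O(K+\log d)$ slots.*

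*Proof.* The active processors may be clustered, so we first give them addresses from a small range. An election tells each group whether it is *active*, that is, contains an active processor.

Let $H\ge1$ be the largest integer with $z^{H+6}m\le g$. Apply Lemma II.7 to a path of height $H$ whose leaf has $M=\lceil g/z^H\rceil$ stations, so that $z^6m\le M\le z^7m$. The root has between $g$ and $2g$ stations, and we let them include the $g$ actual groups. Each active group $a$ launches a token bearing its name. If the token arrives at station $y$ in step $t$, processor $(a,k)$ takes the address $(y,t,k)$. Addresses are distinct, and there are $A=MT_0d$ possible ones.

Next take the smallest complete $z$-ary tree with at least $A$ leaves, and give each leaf $z^6$ stations. The total number of stations is $O(Lz^7A)=O(L^2d^8m)$, which is at most $g$. Assign to each address its own root station and its own leaf. The messages enter this tree as follows.

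1. In the $t$-th of $T_0$ slots, each station $y$ broadcasts the token it took in step $t$. Thus the root station of $(y,t,k)$ learns the group $a$.
2. Every active group broadcasts its pair $(y,t)$. Each source listens to the group of its destination and learns the destination's address.
3. Each source sends its message to the root station of its own address, which now knows where to listen. These transmissions use distinct couplers.

At most one message is addressed to each leaf, so Lemma II.7 applies again. Afterwards, a fixed binary tree brings the message of each leaf to the first station of that leaf, in $O(\log d)$ slots. This station broadcasts it, and the destination listens. ∎

**Theorem II.9.** *For $d\le g$, a POPS$(d,g)$ network can route any permutation on-line, deterministically, in $O(\log_{d+1}n+\log d)$ slots.*

*Proof.* Apply Lemma II.5, and regard a processor with a misplaced packet as an empty node. Every path ends at an empty node, so there are at most $n/D^{22}$ paths.

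Choose powers of two $s\in[2D^{10},4D^{10})$ and $\ell\in[16sL,32sL)$. Then $\ell\le D^{11}$. Lemma II.6 gives at most $n/D^{10}$ marks. Apply Lemma II.4, using Lemma II.8 for its routing. This delivers all packets on cycles, and all packets on paths except possibly the first $\ell$ and the last $\ell$ of each path.

Including the misplaced ones, at most $(2\ell+1)n/D^{22}\le n/(2D^{10})$ packets remain. Their destinations know that they are still waiting. Their holders know it too, either because the packet is misplaced or by one column read. A second use of Lemma II.8 delivers them. The total time is $O(K+\log D)=O(K+\log d)$. ∎

### C. The Lower Bound

**Theorem II.10.** *Let $n\ge4$. A randomized on-line algorithm for POPS$(d,g)$ that routes a uniformly random permutation within $T$ slots with probability at least $1/2$ has $T\ge\log_{d+1}n-2$. This holds even with shared randomness and messages of unbounded length.*

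*Proof.* Let the content of each packet be the name of its source, so that processor $j$ must learn $\pi^{-1}(j)$. Fix all random choices of the algorithm.

We claim that the state of a processor after $t$ slots can be computed with $(d+1)^t$ adaptive queries of the form "what is $\pi(i)$?". This is clear for $t=0$. For the inductive step, first compute the previous state of the processor, which determines the coupler it listens to. Then compute the previous states of the $d$ processors that can send to that coupler.

For uniform $\pi$, a procedure that makes $Q$ such queries outputs $\pi^{-1}(j)$ with probability at most $(Q+1)/n$. Hence $(d+1)^T\ge n/2-1\ge n/4$. ∎

**Corollary II.11.** *For $d\le2^{\sqrt{\log n}}$, both the deterministic and the randomized complexity of on-line permutation routing are $\Theta(\log_{d+1}n)$.*

## III. A Randomized Algorithm

To match the leading constant of Theorem II.10, we can afford only one pass through a butterfly, at one slot per level. So the arrangement must contain every packet, and every backward pointer must arrive at the first attempt.

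*With high probability* means with probability at least $1-n^{-\nu}$, for any constant $\nu$ fixed in advance. For now, all processors share a random string, so patterns drawn from it count as fixed. We remove this assumption at the end.

**Fact III.1** (Chernoff–Hoeffding bound; see [11]). *Let $X$ be hypergeometric, or a sum of independent indicators, with mean at most $\mu$. For $0<\varepsilon\le1$,*
$$\Pr[X\ge(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/3}.$$

### A. The Sparse Case

Let $q=d+1$, $h=\lfloor\log_qg\rfloor$, and $p=\lfloor g/q^h\rfloor\le d$. Identify $pq^h\ge g/2$ of the groups with $\Gamma=\mathbb Z_p\times\mathbb Z_q^h$. Let $V$ be the set of their processors, so $|V|\ge n/2$.

Let $e_1,\dots,e_h$ be the unit vectors of $\mathbb Z_q^h$, and let $e_0=(1;1,0,\dots,0)$. If $h=0$, then $p=d$ and $e_0=1$. For each $e\in\{\pm e_0,e_1,\dots,e_h\}$, the elements $e,2e,\dots,de$ are distinct.

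A *move in direction $e$* is one slot in which every $(a,k)\in V$ listens to group $a-(k+1)e$. A message at $(a,k)$ uses a digit $x\in\{0,\dots,d\}$. It stays where it is if $x=0$, and otherwise goes to $(a+xe,x-1)$. Messages that collide on a coupler or at a processor are dropped.

The *route* from $(a,k)$ to $(b,\kappa)$ is defined as follows.

1. Choose $x_0$ uniformly among the digits congruent modulo $p$ to the first coordinate of $b-a$. There are then unique digits $x_1,\dots,x_h$ with $b-a=\sum_{t=0}^hx_te_t$.
2. Move in directions $e_0,\dots,e_h$ with these digits, reaching group $b$.
3. Move in directions $e_0$ and $-e_0$, both with digit $\kappa+1$, reaching $(b,\kappa)$.

A route takes $h+3$ slots and has $h+4$ positions. Two routes *meet* if they are at the same processor at the same time. Two messages sent to the same coupler are headed for the same processor. Therefore a message whose route meets no other route arrives.

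**Lemma III.2.** *If the two ends of a route are independent and uniform in $V$, then at each time the route is at any given processor with probability at most $3/|V|$.*

*Proof.* The first position and the last two are uniform. For the others, note that $a$ is uniform and independent of $k$ and of the digits. So it suffices to show that each column has probability at most $3/d$.

Digit $x_0$ takes each value with probability at most $1/(p\lfloor q/p\rfloor)\le2/q$. After the first move, a column thus has probability at most $2/q+1/d\le3/d$. Given $x_0$, the digits $x_1,\dots,x_h$ are independent and uniform. By induction, after each further move a column has probability at most $1/q+(1/q)(3/d)\le3/d$. ∎

We randomize the ends of the routes, in the spirit of Valiant [21]. On a POPS network this takes only $O(1)$ slots, since it is a fixed pattern.

**Lemma III.3.** *Any set of at most $n/L^6$ messages, with distinct destinations and at most two per source, can be routed on-line with high probability in $h+O(\log L)$ slots.*

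*Proof.* Partition the processors uniformly at random into blocks of prescribed sizes between $4L^8$ and $8L^8$. By Fact III.1, with high probability every block is the source of at most $32L^2$ messages and the destination of at most $32L^2$ messages. Fix such a partition.

The first $L^8$ processors of a block are its *ports*. There are at most $n/4\le|V|/2$ ports. Let $f$ and $f'$ be independent, uniformly random injections from the ports to $V$.

1. Each block sorts its messages to the front. By a fixed doubling pattern, it puts $L^3$ copies of each message on distinct ports.
2. The copy at port $u$ chooses a uniform port $u'$ in the block of its destination. It goes to $f(u)$ by a fixed pattern, follows a route to $f'(u')$, and goes to $u'$ by a fixed pattern.
3. Every processor creates a request bearing its own name. Each block sorts copies and requests by destination, with requests last among equals. A request takes the copy just before it if their names match. A second sort returns the requests to their owners.

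Everything except the routes takes $O(\log L)$ slots. It remains to show that some copy of every message arrives.

Fix a message. Expose the choices and routes of all copies one at a time, with its own $L^3$ copies last. Call one of these *bad* if its route meets an earlier route.

Condition on the past. The port $u'$ was chosen before with probability at most $32L^5/L^8$. Otherwise, $f(u)$ and $f'(u')$ are independent and uniform on sets of size at least $|V|/2$. By Lemma III.2, the route is then at a given processor at a given time with probability at most $12/|V|\le24/n$. There are at most $n/L^3$ earlier routes. Since $h\le L$, the copy is bad with conditional probability at most
$$\frac{32}{L^3}+\frac{24(h+4)}{L^3}\le\frac{50}{L^2}.$$
The probability of at least $j=\lceil L^2/2\rceil$ bad copies is therefore at most
$$\binom{L^3}{j}\Big(\frac{50}{L^2}\Big)^j\le\Big(\frac{100e}{L}\Big)^j\le2^{-L^2}.$$

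The routes of the copies that are not bad meet neither each other nor the routes of other messages. Each bad copy meets at most $h+4$ of them. Since $(h+5)L^2/2<L^3$, some copy meets no other route, and it arrives. A union bound over the messages finishes the proof. ∎

### B. The General Case

The first stage of the next lemma uses the squaring of the load that drives the algorithm of [15]. We pay for it only once.

**Lemma III.4.** *With high probability, $O(\log L)$ slots suffice to build an arrangement of all $n$ packets in which at most $n/L^7$ spare nodes are occupied.*

*Proof.* **Stage 1: reaching the column.** Simulate a network with $G=8d\lceil g/d\rceil\le16g$ groups, and repeat the following round.

Copies of the packets not yet placed are moved by a fresh random permutation of the $dG$ processors. A copy in group $a$ that is bound for column $k$ is sent to the proxy of $(a,k)$, which listens to group $a$. The proxy echoes what it hears to $(a,k)$ and to the sender. The inverse permutation reports the outcome to the source. Thus, in $O(1)$ slots, a packet is placed in its column unless another copy in its group wants the same column.

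Fix a column with $m$ unplaced packets, and expose their positions in turn. The $i$-th falls in a group containing an earlier one with conditional probability at most $(i-1)/G$. The number of such events is therefore dominated by a sum of independent indicators with mean at most $m^2/(2G)$. At most twice as many packets fail. By Fact III.1, except with probability $e^{-L^2/6}$, the new count $m'$ satisfies
$$\frac{2m'}{G}\le\max\Big\{\Big(\frac{2m}{G}\Big)^2,\ \frac{4L^2}{G}\Big\}.$$

Initially $2m/G\le1/4$, so after $\lceil\log L\rceil$ rounds $m\le2L^2$. From then on, each round places all the remaining packets of the column with probability at least $1-2L^4/G\ge1-n^{-1/3}$. Hence, with high probability, all columns finish within $R=O(\log L)$ rounds.

**Stage 2: filling the real nodes.** Give each actual processor $16R$ cells, which is enough for one per round and per simulated processor. In every column, exactly $g$ cells hold a packet. Permute the cells of each column uniformly at random. This is a fixed pattern and takes $O(R)$ slots.

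Cut each column into blocks of between $L^{16}$ and $2L^{16}$ processors. The number of packets in a block of $b$ processors is hypergeometric with mean $b$. It exceeds $(1+L^{-7})b$ with probability at most $e^{-L^2/3}$.

Rank the packets of each block by prefix sums. Assign the first $b$ to its real nodes and the rest to its spare nodes. A node finds the processor that stores its packet by binary search on the prefix sums, with $O(\log L)$ column reads. It fetches the packet with $16R$ more reads, in the $j$-th of which every processor offers its $j$-th packet. With high probability, at most $n/L^7$ spare nodes are used. ∎

**Theorem III.5.** *For $d\le g$, a POPS$(d,g)$ network can route any permutation on-line in $\log_{d+1}n+O(\log\log n)$ slots with high probability. It suffices that one processor draws $O(\log n)$ random bits.*

*Proof.* Build the arrangement of Lemma III.4. It contains all packets and $\pi$ is a full permutation, so every real node has a predecessor. No spare node has one. Therefore every path with at least one arc starts at an occupied spare node and ends at an empty real node. Both kinds of node can recognize themselves, and they are equal in number.

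Mark all these nodes. Also mark every real node independently with probability $L^{-7}$. With high probability, there are at most $4n/L^7\le n/L^6$ marks.

Let $\ell$ be a power of two in $[L^9,2L^9)$. The probability that some $\ell$ consecutive distinct real nodes are all unmarked is at most $ne^{-L^2}$. If this does not happen, every arc lies on a segment or on a cycle of length at most $\ell$. Lemma II.4 then delivers all packets.

The one routing that Lemma II.4 requires has distinct real destinations and at most two messages per actual processor. So Lemma III.3 performs it. The total time is $h+O(\log L)$.

We remove the shared string by Newman's argument [17]. The algorithm runs for a fixed number of slots, and its success depends only on $\pi$ and on the string. Make its failure probability at most $n^{-\nu}/2$, and sample $\lceil n^{\nu+2}\rceil$ strings independently. For a given $\pi$, more than a fraction $n^{-\nu}$ of them fail with probability at most $e^{-n^2/6}<1/n!$. Hence some list of strings is good for every $\pi$, and we store it as a table. In one initial slot, processor $0$ broadcasts a random index into the list. Rounding the length of the list up to a power of two lets it draw this index with $O(\log n)$ bits. ∎

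Together with Theorem II.10, this identifies the networks that share the doubly logarithmic routing time of POPS$(g,g)$.

**Corollary III.6.** *A family of POPS$(d,g)$ networks with $d\le g$ can route every permutation on-line in $O(\log\log n)$ slots with high probability if and only if $d=n^{\Omega(1/\log\log n)}$.*

## IV. Conclusion

For $d\le g$, the randomized complexity of on-line permutation routing in POPS$(d,g)$ is $\log_{d+1}n$, up to an additive $O(\log\log n)$. For $d\le2^{\sqrt{\log n}}$, a deterministic algorithm comes within a constant factor of this. Small groups remove conflicts, but they leave receivers with more places to look, and the second effect decides the running time.

The results are asymptotic, and the hidden constants are large. We have not determined whether the additive $O(\log\log n)$ is necessary, or whether the term $\log d$ in the deterministic bound can be reduced.
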